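# Flattening Exposes the Forget Set: Random-Label and Sharpness-Aware Unlearning in Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Khanna observed that unlearning can flatten the loss landscape and conjectured that it acts as an implicit regularizer. We determine which of several basic methods flatten, and prove that flattening has a privacy cost. We study smooth networks in the lazy regime with paired initialization, full-batch cross-entropy training, a small step size and a bounded horizon, on any data with a nondegenerate tangent kernel. Random-label unlearning moves the weights down the gradient of the forget-set sharpness at an explicit rate. So does per-example sharpness-aware minimization (SAM) with soft labels. Soft labels without SAM, and NegGrad stopped at bounded logits, produce no such drift.

In a Gaussian-initialized two-layer softplus network with input dimension $d$ and width $m\ge d^4$, the drift reveals the data. After order $\sqrt{md}$ epochs, and up to order $m/\log^2m$, a polynomial-time attack reconstructs every forget input, provided these inputs are linearly independent. It uses one noisy copy of the final weights, without the initialization, the pretrained model or any data. For a fixed number of random high-dimensional examples and constant release noise, the threshold is tight. Before it, and throughout the horizon for the methods that do not flatten, no attacker achieves constant correlation with a forget input.

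## 1 Introduction

Machine unlearning aims to remove chosen examples from a trained model without retraining it. Practical methods fine-tune on a retain set while applying a different objective to the forget set. NegGrad ascends the forget loss (Kurmanji et al., 2023). Random Label (RL) replaces the forget labels by random ones (Graves et al., 2021) and is the basis of SalUn (Fan et al., 2024). These methods are usually judged by their outputs, and much less is known about what they do to the weights.

Recent work turns to the geometry of the loss. Fan et al. (2025) apply SAM to the forget objective to resist relearning. Tang and Khanna (2026) report that SAM improves several unlearning methods and lowers membership inference scores. They also find that unlearning without SAM can leave a flatter landscape, and conjecture an implicit regularization effect. This raises two questions. Which unlearning methods flatten the landscape on the forget set? What does a network store about examples on which it has been made flat?

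We answer both for smooth networks in the lazy regime, the second for two-layer networks. Cross-entropy pushes on a well-fitted example with only logarithmic total force. Random labels and soft-label SAM keep pushing the forget examples back and forth. The pushes cancel in the outputs, but their second-order effect accumulates in the weights. It lowers the sharpness on the forget set by deforming the distribution of the filters along each forget input.

Our contributions are as follows. The first three assume paired initialization, full-batch cross-entropy, a nondegenerate kernel, and the step-size and horizon bounds of Assumption 2.1.

**A Flattening Law.** For any smooth architecture in the lazy scaling, we compute the weight drift of RL and soft-label SAM, and show that soft labels alone and bounded NegGrad have none (Theorem 3.1). Retain and forget inputs may be correlated.

**Reconstruction from One Snapshot.** In wide two-layer networks with Gaussian initialization and an activation such as softplus, the second and third moments of the released filters reveal each input of a linearly independent forget set (Theorem 3.2).

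**A Matching Lower Bound.** With Gaussian release noise and a fixed number of random high-dimensional examples, reconstruction is impossible until the drift reaches the same order (Theorem 3.3 and Corollary 3.4). The pretrained model hides the examples, and the unlearning step exposes them. Replacing each random label by its mean removes this exposure.

**An Algorithm-Free Converse.** Near initialization in the same networks, any method that lowers an example's sharpness efficiently, and by more than sampling noise, reveals a short list containing a vector correlated with it (Proposition 3.5).

## 2 Preliminaries

### 2.1 Data and Model Construction

There are $n$ examples $(x_i,b_i)$ with $b_i\in\{0,1\}$. Their indices are split into a retain set $\mathcal R$ and a forget set $\mathcal F$ of size $k$.

Let $h(\theta,x)$ be a base network. Its finite-dimensional parameter space has an inner product and a norm satisfying $|\langle v,v'\rangle|\le\|v\|\|v'\|$. Following Chizat et al. (2019), we train two copies from the same point at output scale $\kappa$:

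$$
f(x)=\frac\kappa2\big(h(\theta^+,x)-h(\theta^-,x)\big),\qquad \theta^+_0=\theta^-_0=\theta_0 .
$$

Write $f_i=f(x_i)$ and $V_i(\theta)=\nabla_\theta h(\theta,x_i)$. The tangent kernel is $K_{ij}=\langle V_i(\theta_0),V_j(\theta_0)\rangle$.

The **wide two-layer network** is the case of unit inputs in $\mathbb R^d$ with

$$
h(\theta,x)=\frac1m\sum_{r=1}^m\sigma(w_r\cdot x),\qquad \kappa=\sqrt m,\qquad w_{r,0}\sim\mathcal N(0,I_d)\text{ independently}.
$$

Here $\langle v,v'\rangle=\frac1m\sum_rv_r\cdot v'_r$ and $\|v\|=\max_r\|v_r\|_2$, so $V_i=(\sigma'(w_r\cdot x_i)x_i)_r$. This is the usual tangent-kernel scaling, with $2m$ trained filters and fixed output weights.

### 2.2 Unlearning as a Sequence of Forces

Let $\phi(t)=1/(1+e^{-t})$. One epoch is the full-batch step

$$
\theta^\pm\leftarrow\theta^\pm\pm\frac\eta\kappa\sum_{i=1}^n g_i\,V_i(\theta^\pm).\tag{1}
$$

We call $g_i$ the *force* on example $i$. Pretraining runs $T_1$ epochs with $g_i=b_i-\phi(f_i)$. This is gradient descent on the summed cross-entropy, with Euclidean step size $2\eta$ in the two-layer network. Unlearning then runs $T$ epochs of one of the following methods.

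**Random Label (RL).** Retain forces are unchanged. Each forget label is replaced by a fresh fair bit in every epoch.

**Soft Label (SL).** Retain forces are unchanged, and $g_j=\frac12-\phi(f_j)$ for $j\in\mathcal F$. This is the expected RL update.

**NegGrad.** The pretraining force is multiplied by $\alpha/|\mathcal R|$ on $\mathcal R$ and by $-(1-\alpha)/k$ on $\mathcal F$, where $\alpha\in[0,1]$. The run stops no later than the first iterate at which some $|f_i|$ exceeds $C_0\log\kappa$, for a chosen $C_0\ge1$.

### 2.3 Sharpness and SAM

The **forget sharpness** is

$$
S(\theta)=\sum_{j\in\mathcal F}\langle V_j(\theta),V_j(\theta)\rangle .
$$

Up to a fixed factor, $S(\theta^+)+S(\theta^-)$ is the Hessian trace of the soft-label forget loss when the forget logits are zero.

Per-example SAM (Foret et al., 2021; Wen et al., 2023) first moves along each example's normalized loss gradient. It computes the $i$-th term of (1), including its force, at

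$$
\tilde\theta_i^\pm=\theta^\pm\mp\frac{\rho_i}{\kappa}V_i(\theta^\pm),\qquad
\rho_i=\frac{\rho\,\operatorname{sgn}(g_i^0)}{\big(\frac12\sum_\pm\langle V_i(\theta^\pm),V_i(\theta^\pm)\rangle\big)^{1/2}} .
$$

Here $g_i^0$ is the unperturbed force and $\operatorname{sgn}0=1$. In the two-layer network, the Euclidean radius is $\sqrt2\rho$. Without SAM, $\rho=0$.

Fix $\beta\in(0,1)$ and put $L=\log\kappa$. The symbols $\lesssim$ and $O(\cdot)$ hide fixed polynomials in $n,B,1/\lambda,1/\beta,C_0$, where $B$ and $\lambda$ are defined next. They hide no further dependence on $d,m,\kappa,\eta,\rho$ or $T$. We write $P_*$ for a sufficiently large polynomial of this kind.

**Assumption 2.1.**

1. On the unit ball around $\theta_0$, each $V_i$ is $C^2$ and $\|V_i\|,\|DV_i\|,\|D^2V_i\|\le B$, where $B\ge1$.
2. $K\succeq\lambda I$, where $0<\lambda\le1$.
3. We have $\kappa\ge3$ and
$$
\eta,\rho\le\frac1{P_*},\qquad \kappa\ge\frac{P_*L^4}{\eta^3},\qquad T_1+T\le\frac{\eta^2\kappa^2}{P_*L^2}.
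$$

For the two-layer network we always take $\sigma\in C^3$ with $|\sigma'|,|\sigma''|,|\sigma'''|\le B$, which gives item 1. Since $K$ is then random, we require item 2 with probability at least $1-\beta$.

## 3 Flattening and Exposure

We first identify the drift of each method. We then decode that drift and show that it is necessary for reconstruction.

### 3.1 Random Label Revisited

Define the amount of flattening $s$ and an accuracy parameter $\epsilon$ as follows.

| Method | $s$ | $\epsilon$ |
|---|---|---|
| RL | $\eta^2T/(16\kappa^2)$ | $\sqrt\eta$ |
| SL with SAM, where $\eta\le\rho^4$ | $\eta\rho^2T/(8\kappa^2)$ | $\rho$ |
| SL without SAM; NegGrad with or without SAM; no unlearning | $0$ | $0$ |

**Theorem 3.1** (Flattening law). *Under Assumption 2.1, for each method in the table, the final weights satisfy, with probability at least $1-\beta$,*

$$
\big\|\theta^\pm-\theta_0+s\nabla S(\theta_0)\big\|\lesssim\epsilon s+\frac L\kappa .\tag{2}
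$$

*Consequently,*

$$
S(\theta^\pm)=S(\theta_0)-s\,\langle\nabla S(\theta_0),\nabla S(\theta_0)\rangle+O(\epsilon s+L/\kappa).
$$

See App. D.1 for the proof. In this regime, RL is an implicit sharpness regularizer and bounded ascent is not. The leading drift involves only the forget inputs, even when they are correlated with retain inputs.

The flattening methods still behave as intended on the training set. For $T\ge\kappa$, the proof shows that the forget logits have time-averaged magnitude $O(\epsilon)$. It also shows that all retain examples are classified correctly in all but $O(L/\eta)$ epochs.

### 3.2 Reading the Forget Set from the Weights

Now take the two-layer network. Before release, independent $\mathcal N(0,\nu^2)$ noise is added to every filter entry, where $0\le\nu\le1$. Put $\chi=(\sigma')^2$. Equation (2) says that every filter $w$ has moved by approximately

$$
-s\sum_{j\in\mathcal F}\chi'(w\cdot x_j)\,x_j .
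$$

Each filter moves very little, but all follow the same map. Their empirical distribution is therefore non-Gaussian along the forget inputs.

Let $G\sim\mathcal N(0,1)$, and let $c_\ell=\mathbb E[\chi(G)\mathrm{He}_\ell(G)]$ for the monic Hermite polynomials $\mathrm{He}_\ell$. We need $c_2,c_3\ne0$. For softplus, $\chi=\phi^2=\phi-\phi'$. Parity and Gaussian integration by parts give

$$
c_3=-c_2=\mathbb E[\phi'(G)(G^2-1)]<0,
$$

where the sign holds because $\phi'(t)$ strictly decreases in $|t|$.

**The attack.** Let $\tilde w_1,\dots,\tilde w_m$ be the released filters with positive output weight. Put $p_2(t)=t^2-(1+\nu^2)$ and $p_3(t)=t^3-3(1+\nu^2)t$.

1. For $\ell=2,3$, form the symmetric tensor $M_\ell$ whose values on unit vectors are
$$
M_\ell(v,\dots,v)=-\frac1{\ell c_\ell m}\sum_rp_\ell(v\cdot\tilde w_r).
$$
2. Let $UDU^\top$ be the part of $M_2$ on its $k$ largest eigenvalues. Set $\Gamma=UD^{-1/2}$.
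3. Draw $\zeta\sim\mathcal N(0,I_k)$. Compute unit eigenvectors $\hat o_j$ of the matrix $M_3(\Gamma\,\cdot,\Gamma\,\cdot,\Gamma\zeta)$. Choose their signs so that $M_3(\Gamma\hat o_j,\Gamma\hat o_j,\Gamma\hat o_j)\ge0$.
4. Output the unit vectors $\hat x_j$ in the directions $UD^{1/2}\hat o_j$.

If a step is undefined, output arbitrary unit vectors.

**Theorem 3.2** (Reconstruction). *Consider the wide two-layer network under Assumption 2.1, with $m\ge d^4$ and $c_2,c_3\ne0$. Suppose the forget inputs are linearly independent and their matrix has smallest singular value $\varsigma$. Allow the hidden polynomials to depend also on $1/\varsigma$, $1/|c_2|$ and $1/|c_3|$. After $T\ge1$ epochs of RL, or of SL with SAM and $\eta\le\rho^4$, the attack runs in polynomial time and, with probability at least $1-4\beta$, satisfies up to ordering*

$$
\max_{j\in\mathcal F}\|\hat x_j-x_j\|_2\lesssim\epsilon+\frac{\sqrt d+\log m}{s\sqrt m}.
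$$

See App. D.2 for the proof. Besides the released filters, the attack needs only $k$, $\nu$ and the activation.

### 3.3 Quantifying When Exposure Begins

**Theorem 3.3** (No reconstruction without drift). *Consider the wide two-layer network under Assumption 2.1, with $\nu>0$ and any method in the table. Let one forget input $x_j$ be uniform on the sphere and independent of the other inputs and all labels. Give the attacker the released weights, the initialization, the other inputs, and every label used in either phase. With probability at least $1-3\beta$, its unit-vector estimate $\hat x$ satisfies*

$$
|\hat x\cdot x_j|\lesssim\frac{s\sqrt m+\log m}{\nu\sqrt d},
$$

*regardless of its running time.*

See App. D.3 for the proof. Both theorems change behavior at $s\asymp\sqrt{d/m}$.

**Corollary 3.4** (Threshold). *Fix $n$, the labels, $\nu\in(0,1]$ and $\varepsilon>0$. Use the softplus two-layer network with independent uniform inputs, $m=d^4$ and $T_1+T\le m/\log^3m$. Fix $\eta$ sufficiently small. With SAM, first fix $\rho$ sufficiently small and then $\eta\le\rho^4$. As $d\to\infty$, each statement below eventually holds with probability at least $0.99$.*

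1. *For RL or SL with SAM, if $T/\sqrt{md}\to\infty$, the attack recovers every forget input within $\varepsilon$.*
2. *For the same methods, if $T/\sqrt{md}\to0$, any attacker has correlation $o(1)$ with a given forget input.*
3. *For the pretrained model, SL without SAM, and NegGrad, the conclusion of item 2 holds for every admissible $T$.*

RL and SL have the same expected update. The label noise alone separates complete exposure from none. The next result shows that the connection to flatness does not depend on these particular algorithms.

For filters $W=(w_r^\pm)$, let $S_W(x)=\frac1{2m}\sum_{r,\pm}\chi(w_r^\pm\cdot x)$ be the sharpness at $x$.

**Proposition 3.5** (Efficient flattening reveals a direction). *Consider the wide two-layer network with initial filters $W_0$ and no release noise. Let $0<c\le1$ and $P_*c^{-1}\sqrt{d/m}\le R\le c/P_*$. With probability at least $1-\beta$, the following holds for every $W$ whose filters have root-mean-square displacement at most $R$ from $W_0$. The values $W,R,c$ determine a list of at most $128B^4/c^2$ unit vectors such that every unit $x$ with*

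$$
S_W(x)\le S_{W_0}(x)-cR
$$

*satisfies $|x\cdot v|\ge c^2/(128B^4)$ for some listed $v$.*

See App. D.4 for the proof. A displacement $R$ can lower sharpness by at most $2B^2R$, so the hypothesis asks for a fixed fraction of that bound. We do not claim that this list is efficiently computable.

## 4 Conclusion

In the lazy regime, persistent opposing forces on the forget set act as a sharpness regularizer. In wide smooth two-layer networks, a sharpness reduction of order $\sqrt{d/m}$ by RL or soft-label SAM can turn a hidden example into a reconstructible one. A flatter forget landscape is therefore not, by itself, evidence that the forget data have been removed.

## References

- Anandkumar, Ge, Hsu, Kakade, Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
- Bertran, Tang, Kearns, Morgenstern, Roth, Wu. Reconstruction attacks on machine unlearning: Simple models are vulnerable. NeurIPS, 2024.
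- Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Chen, Zhang, Wang, Backes, Humbert, Zhang. When machine unlearning jeopardizes privacy. CCS, 2021.
- Chizat, Oyallon, Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Damian, Ma, Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- Dolgova, Sanyal, Stich. Do unlearning algorithms learn the right features? arXiv:2611.06681, 2026.
- Dolgova, Stich. Forgetting has neighbors: Localized collateral forgetting in machine unlearning. arXiv:2605.31317, 2026.
- Fan, Liu, Zhang, Wong, Wei, Liu. SalUn: Empowering machine unlearning via gradient-based weight saliency in both image classification and generation. ICLR, 2024.
- Fan, Jia, Zhang, Ramakrishna, Hong, Liu. Towards LLM unlearning resilient to relearning attacks: A sharpness-aware minimization perspective and beyond. ICML, 2025.
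- Foret, Kleiner, Mobahi, Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- Gatmiry, Li, Reddi, Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.
- Golatkar, Achille, Soatto. Eternal sunshine of the spotless net: Selective forgetting in deep networks. CVPR, 2020.
- Graves, Nagisetty, Ganesh. Amnesiac machine learning. AAAI, 2021.
- Haim, Vardi, Yehudai, Shamir, Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
- Hsu, Kakade. Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. ITCS, 2013.
- Kim et al. Membership privacy risks of sharpness aware minimization. arXiv:2310.00488, 2023.
- Kurmanji, Triantafillou, Hayes, Triantafillou. Towards unbounded machine unlearning. NeurIPS, 2023.
- Li, Wang, Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
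- Loo, Hasani, Lechner, Amini, Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
- Mavrothalassitis, Puigdemont, Levi, Cevher. Ascent fails to forget. NeurIPS, 2025.
- Melamed, Yehudai, Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844, 2025.
- Tang, Khanna. Sharpness-aware machine unlearning. ICLR, 2026. arXiv:2506.13715.
- Wang, Lee, Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.
- Wen, Ma, Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.

## A Related Works

### A.1 Machine Unlearning

Melamed et al. (2025) prove guarantees for a calibrated ascent step, and Mavrothalassitis et al. (2025) show how correlations make ascent fail. Dolgova and Stich (2026) and Dolgova et al. (2026) study how ascent and random labels affect predictions and features. Golatkar et al. (2020) already warned that forgetting can draw attention to an example. Chen et al. (2021) and Bertran et al. (2024) attack deleted examples by comparing the models before and after deletion. Our attack uses only the later model, in a setting where the earlier one provably does not allow reconstruction.

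### A.2 Sharpness Regularization

That label noise reduces sharpness is due to Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). Wen et al. (2023) prove a corresponding result for per-example SAM. Gatmiry et al. (2024) show that sharpness minimization can collapse two-layer preactivations. Theorem 3.1 builds on this mechanism. Its additional content is an error bound uniform in width, at a fixed step size, when only some examples are forced and the retain loss has no finite minimizer. The expansion in iterated sums is a discrete form of the Chen–Fliess expansion from control theory.

### A.3 Data Memorization and Reconstruction

Kim et al. (2023) find that SAM can increase membership leakage. Haim et al. (2022) reconstruct examples from margin optimality conditions. Loo et al. (2024) use the displacement from a known initialization. The closest decoding result is that of Wang et al. (2023), who apply tensor decomposition to a gradient at known Gaussian weights. Here both the initial weights and their displacement are unobserved, and the signal lies in the distribution of the final filters. The whitening and diagonalization steps are standard (Hsu and Kakade, 2013; Anandkumar et al., 2014).

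## B Limitations and Future Work

This paper contains no experiments. Its networks are smooth, lazy and initialized in pairs, unlike the ReLU convolutional model and the ResNets of Tang and Khanna. Our negative result for NegGrad therefore does not contradict their measurements.

The horizon permits only a small sharpness change, and we do not describe longer runs. Reconstruction is proved for two-layer networks and linearly independent forget inputs. The threshold is tight in $m$ and $d$, but not in $n$ or $\nu$. Theorem 3.3 needs release noise and rules out reconstruction, not membership inference. Minibatches, weight masks and batch-level SAM remain open.

## C Table of Notations

Time $t$ counts both pretraining and unlearning epochs.

| Symbol | Meaning |
|---|---|
| $N=T_1+T$ | Total number of epochs |
| $\bar\theta=(\theta^++\theta^-)/2$ | Mean of the two copies |
| $\delta=\kappa(\theta^+-\theta^-)/2$ | Rescaled difference |
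| $z_t=\eta\sum_{\tau<t}g_\tau$ | Net force |
| $\Lambda_t=\eta\sum_{\tau<t}\Vert g_\tau\Vert_1$ | Total force |
| $J_t=\eta\sum_{\tau<t}z_\tau g_\tau^\top$ | Iterated sum of forces |
| $H_{j,t}=\eta\sum_{\tau<t}\rho_{j,\tau}g_{j,\tau}$ | SAM contribution |
| $\tilde f_i$ | Logit at example $i$'s SAM point |
| $Q=K_{\mathcal F\mathcal F}$ | Forget block of the kernel |
| $u_t=(Kz_t)_{\mathcal F}$ | Linearized forget logits |
| $\psi=\phi-\frac12$ | Centered sigmoid, applied coordinatewise |

## D Detailed Formulations and Proofs

Unmarked norms outside parameter space are Euclidean or operator norms. Assumption 2.1 gives $\eta n\le1$, $\eta\|K\|\le1$ and $N\le\kappa^2$. Every force has magnitude at most one, so $\Lambda_t\le t$. We assume $N\ge1$. The polynomial $P_*$ is chosen after all the others.

### D.1 Proof to Theorem 3.1

The first lemma holds for every sequence of forces bounded by one.

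**Lemma D.1** (Pathwise expansion). *Let $Z\ge1$, and suppose $\gamma=NZ/\kappa^2+Z/\kappa$ is smaller than a suitable inverse polynomial. If $\|z_\tau\|_1\le Z$ for all $\tau\le t$, then at time $t$:*

*(a) $\|\delta\|\lesssim Z$ and $\|\bar\theta-\theta_0\|\lesssim Z\Lambda_t/\kappa^2$. In particular, $\|\theta^\pm-\theta_0\|\lesssim\gamma$.*

*(b) $f_i=(Kz_t)_i+O(\gamma Z)$ and $\tilde f_i=f_i-\rho_iK_{ii}+O(\gamma Z)$.*

*(c) With all vector fields evaluated at $\theta_0$,*

$$
\kappa^2(\bar\theta_t-\theta_0)=\sum_{i,j}(J_t)_{ij}\,DV_jV_i-\sum_jH_{j,t}\,DV_jV_j+O(\gamma Z\Lambda_t).
$$

*Proof.* We prove (a) by induction, with the explicit bound $\|\delta\|\le2BZ$. At a time when it holds, the squared denominator of $\rho_i$ is $K_{ii}+O(\gamma)\ge\lambda/2$. Hence $|\rho_i|\le1$, and all evaluation points lie in the unit ball around $\theta_0$.

Write $\tilde\theta_i^\pm=\bar\theta+a_\pm$. Then $\|a_\pm\|\lesssim Z/\kappa$, and

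$$
a_++a_-=O(Z/\kappa^2),\qquad a_+-a_-=\frac2\kappa\big(\delta-\rho_iV_i(\bar\theta)\big)+O(Z/\kappa^2).
$$

Taylor expansion of (1) at $\bar\theta$ gives

$$
\delta_{\tau+1}-\delta_\tau=\eta\sum_ig_i\big[V_i(\bar\theta_\tau)+O(Z^2/\kappa^2)\big],\tag{3}
$$

$$
\bar\theta_{\tau+1}-\bar\theta_\tau=\frac\eta{\kappa^2}\sum_ig_i\Big[DV_i(\bar\theta_\tau)\big(\delta_\tau-\rho_iV_i(\bar\theta_\tau)\big)+O(Z^2/\kappa)\Big].\tag{4}
$$

The step (4) has norm $O(Z\eta\|g_\tau\|_1/\kappa^2)$. Summing gives the bound on $\bar\theta_t$.

Summation by parts turns the sum of the main terms in (3) into

$$
\sum_iz_{i,t}V_i(\bar\theta_t)-\sum_{\tau<t}\sum_iz_{i,\tau+1}\big(V_i(\bar\theta_{\tau+1})-V_i(\bar\theta_\tau)\big).
$$

Therefore

$$
\delta_t=\sum_iz_{i,t}V_i(\theta_0)+O(\gamma Z).\tag{5}
$$

This gives $\|\delta_t\|\le2BZ$ and closes the induction.

Expanding $h$ gives $f_i=\langle V_i(\bar\theta),\delta\rangle+O(Z^2/\kappa)$. The same formula holds for $\tilde f_i$ with $\delta-\rho_iV_i(\bar\theta)$ in place of $\delta$. Substituting (5) proves (b). Substituting (5) into (4) and summing proves (c). ∎

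Let $y_i=2b_i-1$. On retain examples, $y_ig_i\ge0$ in both phases. Thus $y_iz_{i,t}$ is nondecreasing, and

$$
\eta\sum_{\tau<t}\|g_{\mathcal R,\tau}\|_1=\|z_{\mathcal R,t}\|_1.\tag{6}
$$

The same identity holds for all examples during pretraining.

**Lemma D.2** (Net forces are logarithmic). *There is $Z$ with $L\le Z\lesssim L$ such that, for each method in the table, $\max_{t\le N}\|z_t\|_1\le Z$ with probability at least $1-\beta/2$.*

*Proof.* Take $Z=P_0L$, with the polynomial $P_0$ chosen below. Let $t_*$ be the first time that $\|z_t\|_1>Z$. Before $t_*$, Lemma D.1 applies. By the choice of $P_*$, we have $\gamma Z\le\eta^2$, and the errors in (b) are at most $\eta^2$. Hence $\tilde f=Kz+e$ with $\|e\|_\infty\lesssim\eta^2+\rho$.

We bound $z_t$ for $t\le\min(t_*,N)$ by $O(L)$, with a polynomial independent of $P_0$. Choosing $P_0$ larger then gives $t_*>N$.

*Step 1: forces of fixed sign.* Suppose that, on an index set $I$ and during one phase, the examples carry their true labels and

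$$
\tilde f_I=\Sigma z_I+e',\qquad \lambda I\preceq\Sigma\preceq\eta^{-1}I,\qquad \|e'\|_\infty\le E .
$$

For every real $a$, we have $a\phi(-a)\le\phi(-a)\log N+1/N$. Apply this to $a=y_i\tilde f_i$, for which $\phi(-a)=|g_i|$. The increment of $z_I^\top\Sigma z_I$ is then

$$
2\eta g_I^\top\Sigma z_I+\eta^2g_I^\top\Sigma g_I\le(2\log N+2E+1)\,\eta\|g_I\|_1+2/N .
$$

Sum over the phase. Use (6) and $z_I^\top\Sigma z_I\ge\lambda\|z_I\|_1^2/n$, and solve the resulting quadratic inequality:

$$
\|z_{I,t}\|_1\lesssim\|z_{I,\mathrm{start}}\|_1+E+L.\tag{7}
$$

With $\Sigma=K$, this gives $\|z_t\|_1\lesssim L$ throughout pretraining.

*Step 2: NegGrad.* Before each unlearning step, $\|f\|_\infty\le C_0L$. Lemma D.1(b) gives $\|z\|_1\lesssim L$, and the step adds at most one.

*Step 3: RL and SL, including SL with SAM.* For a logit vector $v$, define

$$
\Psi(v)=\sum_{i\in\mathcal R}\log(1+e^{-y_iv_i})+\sum_{j\in\mathcal F}\log\cosh(v_j/2).
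$$

Put $\Psi_t=\Psi(Kz_t)$ and $\bar g=-\nabla\Psi(Kz_t)$. The conditional mean of $g_t$ is $\bar g+O(\eta^2+\rho)$.

If $\Psi_t\ge n$, some summand is at least one, so $\|\bar g\|\ge0.4$. Since $\nabla^2\Psi\preceq I/4$, in that case

$$
\mathbb E_t[\Psi_{t+1}-\Psi_t]\le-\eta\,\bar g^\top K\bar g+O(\eta^2+\eta\rho)\le-\eta\lambda/10 .
$$

The martingale part of $\Psi_{t\wedge t_*}$ has increments at most $P\eta$, for a polynomial $P$. By Azuma's inequality, its increase over an interval of length $l$ exceeds $A+\eta\lambda l/10$ with probability at most $\exp(-A\lambda/(5P^2\eta))$. A union bound over at most $N^2$ intervals permits $A\lesssim L$ with failure probability $\beta/2$.

Consider the interval since $\Psi_t$ was last below $n$, or since unlearning began. As $\Psi_{T_1}\lesssim L$, we obtain $\Psi_t\lesssim L$, and hence $\|u_t\|\lesssim L$.

Finally, the Schur complement $\Sigma=K_{\mathcal R\mathcal R}-K_{\mathcal R\mathcal F}Q^{-1}K_{\mathcal F\mathcal R}$ satisfies $\lambda I\preceq\Sigma\preceq\|K\|I$, and

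$$
(Kz)_{\mathcal R}=\Sigma z_{\mathcal R}+K_{\mathcal R\mathcal F}Q^{-1}u,\qquad
z_{\mathcal F}=Q^{-1}(u-K_{\mathcal F\mathcal R}z_{\mathcal R}).\tag{8}
$$

Apply (7) with $E\lesssim L$ to bound $z_{\mathcal R}$, and then use (8) to bound $z_{\mathcal F}$. ∎

Let $I_{\mathcal F}$ be the $n\times n$ diagonal indicator matrix of $\mathcal F$.

**Lemma D.3** (Iterated sums). *Suppose $T\ge\kappa$. With probability at least $1-\beta$, the conclusion of Lemma D.2 holds together with the following.*

*(a) For RL, $J_N=-\frac18\eta^2T\,I_{\mathcal F}+O(\eta^{5/2}T)$.*

*(b) For SL with SAM, $J_N=O(\eta\rho^3T)$ and $H_{j,N}=\frac14\eta\rho^2T\,\mathbf 1_{j\in\mathcal F}+O(\eta\rho^3T)$.*

*Proof.* Assumption 2.1 gives $T\ge Z^4/\eta^3$. Sums over $t$ below cover the unlearning steps before $t_*$. On the event $t_*>N$, these are all the unlearning steps.

*Step 1: removing the retain set.* Work on $t_*>N$. Pretraining contributes $O(Z^2)$ to $J_N$. By (6), so does every entry whose second index is in $\mathcal R$. Summation by parts gives the same bound when the first index is in $\mathcal R$. Also $|H_{j,N}|\le Z$ for $j\in\mathcal R$.

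Write $g=g_{\mathcal F,t}$ for the rest of this proof. By (8),

$$
(J_N)_{\mathcal F\mathcal F}=Q^{-1}Y+O(Z^2),\qquad Y=\eta\sum_tu_tg^\top .\tag{9}
$$

Telescoping $z_{\mathcal F}z_{\mathcal F}^\top$ also gives

$$
Q^{-1}Y+Y^\top Q^{-1}=-\eta^2\sum_tgg^\top+O(Z^2).\tag{10}
$$

To control $u_t$, put $q_t=u_t^\top Q^{-1}u_t$. The forget part of a step changes $q$ to

$$
q'=q+2\eta u^\top g+\eta^2g^\top Qg.\tag{11}
$$

The retain part then adds $\eta K_{\mathcal F\mathcal R}g_{\mathcal R}$ to $u$. On every path stopped at $t_*$, (6) bounds the total effect of these retain parts by $O(Z^2)$ for $q$ and by $O(Z^4)$ for $q^2$.

*Step 2: moments under RL.* Here $g=\xi-\psi(u)+O(\eta^2)$, where $\xi$ is fresh and uniform on $\{\pm\frac12\}^k$. Define $\mu(u)=\min(\|u\|^4,\|u\|^3)$. We use

$$
u^\top\psi(u)\gtrsim\min(\|u\|^2,\|u\|),\qquad \|u\|^2\le a+\mu(u)/a\quad(0<a\le1).\tag{12}
$$

Square (11) and take conditional expectations. For a polynomial $P$,

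$$
\mathbb E_t[q'^2-q^2]\le-\frac\eta P\mu(u)+P\big(\eta^3\|u\|^3+\eta^2\|u\|^2+\eta^4\big).
$$

Use $\|u\|^3\le1+\mu(u)$, and apply (12) with $a=4P^2\eta$. The right side is at most $-\eta\mu(u)/(2P)+O(\eta^3)$. Summing and including the retain parts gives

$$
\mathbb E\sum_t\mu(u_t)\lesssim\eta^2T+Z^4/\eta\lesssim\eta^2T .
$$

By (12) with $a=\eta$, and then Cauchy–Schwarz,

$$
\mathbb E\sum_t\|u_t\|^2\lesssim\eta T,\qquad \mathbb E\sum_t\|u_t\|\lesssim\sqrt\eta\,T.\tag{13}
$$

*Step 3: solving for $Y$ under RL.* Since $|\psi(a)-a/4|\le\min(|a|^3,|a|)$,

$$
Y=\eta\sum_tu_t\xi_t^\top-\frac\eta4\sum_tu_tu_t^\top+O\Big(\eta\sum_t\big(\mu(u_t)+\eta^2\|u_t\|\big)\Big).
$$

The second term is symmetric. The first is a martingale, with expected norm $O(\eta\sqrt{\eta T})$ by (13). As $T\ge\eta^{-3}$, we obtain $\mathbb E\|Y-Y^\top\|\lesssim\eta^3T$.

Similarly, $\mathbb E[\xi\xi^\top]=I/4$ and (13) give

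$$
\mathbb E\Big\|\sum_t(gg^\top-I/4)\Big\|\lesssim\sqrt T+\sqrt\eta\,T\lesssim\sqrt\eta\,T .
$$

By Markov's inequality, these two bounds and (13) hold without expectations, except with probability $\beta/2$. When also $t_*>N$, equation (10) becomes

$$
Q^{-1}Y+YQ^{-1}=-\tfrac14\eta^2T\,I+O(\eta^{5/2}T).
$$

In an eigenbasis of $Q$, the operator on the left multiplies each entry of $Y$ by at least $2/\|Q\|$. Hence $Y=-\frac18\eta^2T\,Q+O(\eta^{5/2}T)$. Equation (9) proves (a).

*Step 4: SL with SAM.* Fix $j\in\mathcal F$ and put $\pi=-\operatorname{sgn}(g_j^0)$, so that $\pi f_j=|f_j|$. Lemma D.1(b) gives

$$
\pi\tilde f_j=|f_j|+\rho\sqrt{K_{jj}}+O(\eta^2)\ge\rho\sqrt\lambda/2 .
$$

Thus $g_j=-\pi\psi(\pi\tilde f_j)$ has magnitude at least $\rho\sqrt\lambda/10$, and

$$
u_jg_j\le-\frac{\rho\sqrt\lambda}{10}|u_j|+O(\eta^2).
$$

Summing (11), with the retain parts, yields

$$
\sum_t\|u_t\|\lesssim\frac{\eta^2T+Z^2}{\eta\rho}\lesssim\frac{\eta T}\rho.\tag{14}
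$$

By Step 1 and $\eta\le\rho^4$, we get $\|J_N\|\lesssim\eta^2T/\rho\le\eta\rho^3T$.

Expanding $\psi$ at zero also gives

$$
\rho_{j,t}\,g_{j,t}=\rho^2/4+O\big(\rho^4+\rho|u_{j,t}|+\rho\eta^2\big).
$$

Summing and using (14) proves the formula for $H_{j,N}$. ∎

**Completing the proof.** For SL without SAM, the mean value theorem and Lemma D.1(a) give $f_{t+1}-f_t=\eta(K+O(\gamma))g_t$. Here $g_t=-\nabla\Psi(f_t)$, so

$$
\Psi(f_{t+1})-\Psi(f_t)\le-\eta\lambda\|g_t\|^2/2 .
$$

Since $\Psi(f_{T_1})\lesssim L$, Cauchy–Schwarz gives $\Lambda_N\lesssim Z+\sqrt{\eta TL}\lesssim\kappa$.

For NegGrad, each force has a fixed sign within each phase, so $\Lambda_N\le3Z$. For either flattening method with $T<\kappa$, we have $\Lambda_N\le Z+\kappa$ and $s\le1/\kappa$. In all these cases, Lemma D.1(a) proves (2).

For a flattening method with $T\ge\kappa$, insert Lemma D.3 into Lemma D.1(c). The remainder is $O(\gamma Z\Lambda_N)=O(\eta^3T)$. Because $DV_j$ is a Hessian, $\nabla S=2\sum_{j\in\mathcal F}DV_jV_j$. Therefore

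$$
\bar\theta_N-\theta_0=-s\nabla S(\theta_0)+O(\epsilon s).
$$

Adding $\pm\delta_N/\kappa=O(L/\kappa)$ proves (2). The sharpness formula follows by Taylor expansion, since $S$ has bounded second derivative and $s\le\epsilon$. ∎

The remark on forget logits after Theorem 3.1 follows from (13) and (14). A misclassified retain example has force at least $0.4$ in magnitude, so (6) bounds the number of epochs containing one by $O(L/\eta)$.

### D.2 Proof to Theorem 3.2

Put $\omega=\epsilon+(\sqrt d+L)/(s\sqrt m)$. We may assume that $\omega$ is smaller than any required fixed inverse polynomial, since otherwise the claim is trivial.

**Step 1: the filters.** Let $w_r$ be the initial filter, and let $a_r$ be its sum with the release noise. Then $a_r\sim\mathcal N(0,(1+\nu^2)I)$. Theorem 3.1 gives $\tilde w_r=a_r+\Delta_r$, where, uniformly in $r$,

$$
\Delta_r=-s\sum_{j\in\mathcal F}\chi'(w_r\cdot x_j)x_j+O(\epsilon s+L/\sqrt m).\tag{15}
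$$

In particular, $\|\Delta_r\|\le1$ and $\|\Delta_r\|^2\lesssim\epsilon s+L/\sqrt m$. For unit $v$,

$$
p_\ell(v\cdot\tilde w_r)=p_\ell(v\cdot a_r)+p_\ell'(v\cdot a_r)\,(v\cdot\Delta_r)+O\big((1+|v\cdot a_r|)\|\Delta_r\|^2\big).\tag{16}
$$

**Step 2: expectations.** We have $\mathbb Ep_\ell(v\cdot a_r)=0$. Averaging over the release noise gives

$$
\mathbb E[p_\ell'(v\cdot a_r)\mid w_r]=\ell\,\mathrm{He}_{\ell-1}(v\cdot w_r).
$$

For unit $x$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_i(v\cdot w)\mid x\cdot w]=(v\cdot x)^i\mathrm{He}_i(x\cdot w)$. Integration by parts gives $\mathbb E[\chi'(G)\mathrm{He}_{\ell-1}(G)]=c_\ell$. Hence

$$
\mathbb E\big[p_\ell'(v\cdot a_r)\chi'(w_r\cdot x_j)\big]=\ell c_\ell(v\cdot x_j)^{\ell-1}.\tag{17}
$$

**Step 3: uniform concentration.** Consider the averages over $r$ of $p_\ell(v\cdot a_r)$ and of the variables in (17). On the sphere, each centered average is a homogeneous polynomial in $v$ of degree at most three. Its supremum is therefore at most twice its maximum on a $1/6$-net, which can be taken to have at most $13^d$ points.

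Put $d'=d+\log(nm/\beta)$. With probability at least $1-\beta/2$, all $\|a_r\|$ are $O(\sqrt{d'})$. Truncate each summand at this radius. The truncated summands have variance $O(1)$ and magnitude $O(d'^{3/2})$. By Cauchy–Schwarz, truncation changes their means by $O(m^{-1/2})$.

Bernstein's inequality and a union bound now give uniform deviations

$$
O\big(\sqrt{d'/m}+d'^{5/2}/m\big)=O\big((\sqrt d+L)/\sqrt m\big)
$$

with total probability at least $1-\beta$. The equality uses $m\ge d^4$. The case $p_2$ also gives $\frac1m\sum_r(v\cdot a_r)^2\lesssim1$ uniformly in $v$, which controls the error terms from (15) and (16).

Combining these estimates,

$$
\Big\|s^{-1}M_\ell-\sum_{j\in\mathcal F}x_j^{\otimes\ell}\Big\|\lesssim\omega\qquad(\ell=2,3).\tag{18}
$$

**Step 4: decomposition.** A common positive rescaling of $M_2$ and $M_3$ does not change the output. We may therefore divide both by $s$.

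Let $X$ have the forget inputs as columns. By (18) and Weyl's inequality, $D\succeq\varsigma^2I/2$, and the other eigenvalues of $M_2$ are $O(\omega)$. Thus $\|(I-UU^\top)XX^\top\|\lesssim\omega$, and so

$$
\|(I-UU^\top)X\|\lesssim\omega .
$$

Also $(\Gamma^\top X)(\Gamma^\top X)^\top=I+O(\omega)$. The square matrix $\Gamma^\top X$ is therefore within $O(\omega)$ of an orthogonal matrix, whose columns we call $o_j$. By (18), the whitened third moment is $\sum_jo_j^{\otimes3}+O(\omega)$.

The numbers $o_j\cdot\zeta$ are independent standard Gaussians. With probability at least $1-\beta$, they are separated by at least $\beta/k^2$ and $\|\zeta\|^2\le2k/\beta$. The matrix diagonalized by the attack is then

$$
\sum_j(o_j\cdot\zeta)\,o_jo_j^\top+O(\omega).
$$

The Davis–Kahan theorem gives $\hat o_j=\pm o_j+O(\omega)$, up to ordering. The whitened cubic form equals $\pm1+O(\omega)$ at these vectors, so the sign rule selects $o_j$. Finally,

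$$
UD^{1/2}\hat o_j=UU^\top x_j+O(\omega)=x_j+O(\omega).
$$

Normalization preserves this bound. The kernel condition, Theorem 3.1, Step 3 and the choice of $\zeta$ each fail with probability at most $\beta$. ∎

### D.3 Proof to Theorem 3.3 and Corollary 3.4

Let $\mathcal G$ be the event that the kernel condition and (2) hold. It has probability at least $1-2\beta$ and does not depend on the release noise. On $\mathcal G$, the final filters satisfy $\|W-W_0\|_F\le A$ for a deterministic $A\lesssim s\sqrt m+L$.

Compare the real experiment with one that releases $W_0$ plus the same noise. In the second experiment, everything the attacker sees is independent of $x_j$. The spherical cap bound gives

$$
\Pr_0(|\hat x\cdot x_j|\ge a)\le2e^{-da^2/2}.
$$

Given the data, initialization and random labels, the two releases are Gaussians with the same covariance. Their likelihood ratio has second moment $\exp(\|W-W_0\|_F^2/\nu^2)$. By Cauchy–Schwarz,

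$$
\Pr\big(\mathcal G,\ |\hat x\cdot x_j|\ge a\big)\le\sqrt2\exp\Big(\frac{A^2}{2\nu^2}-\frac{da^2}4\Big).
$$

Taking $a^2=(2A^2/\nu^2+4\log(2/\beta))/d$ proves Theorem 3.3.

For Corollary 3.4, the Gram matrix of the inputs converges in probability to $I$. Thus $\varsigma\ge1/2$ with probability tending to one. For softplus, $|K_{ij}|\le|x_i\cdot x_j|$, and each $K_{ii}$ converges to $\mathbb E\phi(G)^2\ge1/4$. We may therefore take $\lambda=1/8$.

Fix $\beta=10^{-3}$. All hidden polynomials are now constants. Choose $\eta$, and $\rho$ if needed, to meet their bounds in Assumption 2.1 and to make the $O(\epsilon)$ term in Theorem 3.2 at most $\varepsilon/2$. The remaining conditions hold for large $d$.

For both flattening methods, $s\sqrt m$ is a positive constant times $T/\sqrt m$. For the other methods it is zero. Since $\log m=o(\sqrt d)$, Theorems 3.2 and 3.3 give the three statements. ∎

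### D.4 Proof to Proposition 3.5

Put $b=2B^2$, so that $|\chi'|\le b$ and $|\chi''|\le2b$. Symmetrization, the Rademacher contraction inequality and Markov's inequality give, with probability at least $1-\beta$,

$$
\sup_{\|x\|=1}|S_{W_0}(x)-\mathbb E\chi(G)|\lesssim\sqrt{d/m}.
$$

The hypothesis on $R$ makes this supremum at most $cR/8$, and also gives $bR^2\le cR/8$.

Define

$$
\mathcal A=\{x:\|x\|=1,\ S_W(x)\le\mathbb E\chi(G)-cR/2\}.
$$

This set is determined by $W,R,c$ and contains every $x$ in the statement.

Use the inner product that averages over all $2m$ filters. Let $\Phi(x)$ have components $\chi'(w_{r,0}\cdot x)x$. Then $|\langle\Phi(x),\Phi(x')\rangle|\le b^2|x\cdot x'|$. For $x\in\mathcal A$, Taylor expansion gives

$$
\langle W-W_0,\Phi(x)\rangle\le S_W(x)-S_{W_0}(x)+bR^2\le-cR/4 .
$$

Suppose $v_1,\dots,v_l\in\mathcal A$ have pairwise absolute inner products at most $a=c^2/(32b^2)$. Summing the last inequality and applying Cauchy–Schwarz gives

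$$
\frac{lcR}4\le Rb\sqrt{l+l^2a}.
$$

Hence $l\le32b^2/c^2=128B^4/c^2$. Take a maximal such family as the list. By maximality, every point of $\mathcal A$ has absolute inner product at least $a$ with a listed vector. ∎
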